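# Order-Optimal Entry Selection for the Information-Weighted Consensus Filter with a Small Gain on Bounded-Degree Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the information-weighted consensus filter (ICF) with partial information exchange, a node transmits at most $m$ of the $n$ rows of its information pair per consensus step. This note determines how few steps suffice when only the entry selection matrices are redesigned. The network is known and connected, with $N$ nodes, diameter $D$ and degrees at most $\Delta$. The consensus gain is a constant $\epsilon\le\epsilon_0(\Delta)$, and the schedule is fixed in advance. For $\delta\le1/25$, keeping every node within a factor $1+\delta$ of the centralized mean-square error, for all linear Gaussian models, takes
$$\Theta\Big(\frac1\epsilon\Big(D+\frac nm\log\frac N\delta\Big)\Big)$$
steps per sampling period, with constants depending only on $\Delta$. If all nodes select the same rows, $\Omega\big(n\log(1/\delta)/(m\epsilon\lambda_2)\big)$ steps are necessary, where $\lambda_2$ is the algebraic connectivity. With the other parameters fixed, node-dependent selection thus improves the dependence on $N$ quadratically on paths and exponentially on complete binary trees.

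## I. Introduction

Consensus filters estimate a dynamic state over a sensor network without a fusion center. The ICF [2] recovers the centralized Kalman filter (CKF) as the number of consensus steps grows, and filters of this family are stable under collective observability [3], [4]. Their cost has two components: the size of each message and the number of steps.

The first component has been addressed by entry selection. Partial diffusion [5] transmits a subset of the entries of each estimate. Jeon and He [1] brought this device to the ICF and proved convergence to the CKF when all nodes select the same entries. They observed a trade-off between bandwidth and convergence speed, and suggested optimizing the entry selection matrix.

The second component has been addressed by changing the averaging rule. On a path, a smooth time-invariant rule that stores one number per node needs order $N^2$ steps [6]. Extra memory or a lifted state removes this barrier [7]–[9]. Weights tuned for each link and step give the exact average in at most $2D$ steps [10]. These resources are absent from the recursion of [1], which has one gain and no auxiliary state. A node can only send a row to all its neighbors or withhold it. If the nodes choose differently, each row undergoes broadcast gossip, which does not preserve the average [11]. The usual repair adds companion variables [12].

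In this note, the optimization suggested in [1] is solved up to constants for linear Gaussian models, bounded degrees and small gains. The recursion is left unchanged, and three results are obtained.

1. A node-dependent schedule attains the number of steps stated in the abstract. Each node sends each row only $O(\epsilon^{-1}\log(N/\delta))$ times per sampling period (Theorem V.4).
2. No schedule fixed in advance improves the order of the number of steps or of the total traffic. With common selection, the number of steps is at least proportional to $1/\lambda_2$ (Theorem VI.2).
3. A single infinite node-dependent schedule converges exactly to the CKF, at an exponential rate that depends on the graph only through $\Delta$ (Theorem V.1).

In particular, on large paths, grids and binary trees with $n$ fixed, a filter that sends one row per step needs fewer steps than the ICF that sends everything. We know of no earlier result giving exact averaging at diameter speed with fixed-gain broadcasts alone.

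Several ingredients are borrowed. The weights in the proof form an absolute probability sequence, with the associated weighted variance [14], and they move as in push-sum [15]. The schedule has the gather-and-distribute shape of the tree algorithms discussed in [10], and its last part is a ratchet [16]. That omitting updates can speed up mixing is known in other settings [13]. The new step is a way of steering the weights along a prescribed trajectory, although every broadcast affects all neighbors of the sender.

Section II formulates the problem, and Section III constructs the schedule. Sections IV and V establish its stability and convergence. Lower bounds and examples follow in Section VI, and Section VII concludes.

## II. Problem Formulation

The network $\mathcal G$ is an undirected graph with $N\ge2$ nodes and diameter $D$. The neighbors of $i$, excluding $i$, form the set $\mathcal N^i$. The second smallest eigenvalue of the Laplacian $\mathcal L$ is $\lambda_2$. A *model* is a system
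$$\mathbf x_{t+1}=A_t\mathbf x_t+\mathbf w_t,\qquad \mathbf y_t^i=C_t^i\mathbf x_t+\mathbf v_t^i,\qquad \mathbf x_t\in\mathbb R^n .$$
The initial state and the zero-mean noises are independent and Gaussian, with positive definite covariances $P_{1|0}$, $Q_t$ and $R_t^i$. Every filter starts from the true prior. With $J_t^i=(C_t^i)^T(R_t^i)^{-1}C_t^i$, the CKF has error covariance $P_{t|t}=\Omega_{t|t}^{-1}$, where
$$\Omega_{t|t}=\Omega_{t|t-1}+\sum_jJ_t^j,\qquad \Omega_{t+1|t}=(A_t\Omega_{t|t}^{-1}A_t^T+Q_t)^{-1}.\tag{1}$$

In the filter of [1], node $i$ forms the pair
$$B^i(0)=\tfrac1N\Omega^i_{t|t-1}+J_t^i,\qquad \mathbf b^i(0)=\tfrac1N\Omega^i_{t|t-1}\hat{\mathbf x}^i_{t|t-1}+(C_t^i)^T(R_t^i)^{-1}\mathbf y_t^i .$$
For $l=0,\dots,L-1$ it computes
$$B^i(l+1)=B^i(l)+\epsilon\sum_{j\in\mathcal N^i}T_l^j\,[B^j(l)-B^i(l)],\tag{2}$$
and likewise for $\mathbf b^i$. It sets $\Omega^i_{t|t}=NB^i(L)$ and $\hat{\mathbf x}^i_{t|t}=B^i(L)^{-1}\mathbf b^i(L)$, and then applies the Kalman prediction. The family $\{T_l^j\}$ is the *schedule*.

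**Assumption II.1** (Network and Schedule)

A1. $\mathcal G$ is connected, its degrees are at most $\Delta$, and $0<\epsilon\Delta\le1/4$.

A2. Each $T_l^j$ is a diagonal zero–one matrix with at most $m$ ones, where $1\le m\le n$. It may depend on the graph, but not on the model or the data.

A schedule is *common* if $T_l^j$ does not depend on $j$. It is *$\delta$-optimal* if, for every model, the filter is well defined and
$$\mathbb E\|\mathbf x_t-\hat{\mathbf x}^i_{t|t}\|^2\le(1+\delta)\operatorname{tr}P_{t|t}\qquad\text{for all }i,t.$$
By orthogonality, the mean-square distance from the CKF estimate is then at most $\delta\operatorname{tr}P_{t|t}$.

Recursion (2) acts on each row separately. For a node set $S$, define the stochastic matrix $\Pi_S$ by
$$(\Pi_S\alpha)_i=\alpha_i+\epsilon\sum_{j\in\mathcal N^i\cap S}(\alpha_j-\alpha_i).$$
If $S_l$ is the set of nodes sending row $r$ at step $l$, that row is mixed by $\Pi^{(r)}=\Pi_{S_{L-1}}\cdots\Pi_{S_0}$. The $i$th row of this product is the law of a random walk started at $i$. The walk reads the sets in reverse order and jumps to each sending neighbor with probability $\epsilon$.

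A stochastic matrix $\Pi$ is *$\beta$-accurate* if $|N\Pi_{ij}-1|\le\beta$ for all $i,j$. As in [1], $\bar\theta=\lceil n/m\rceil$.

## III. Design of the Entry Selection Matrices

The schedule is first designed for one scalar $\alpha_u$ per node. A small parameter $\gamma>0$ is used, and $\epsilon\le\gamma^4$ is assumed. Constants in $O(\cdot)$ and $\asymp$, and positive constants $c$, depend only on $\Delta$. Those in $O_\gamma(\cdot)$ may also depend on $\gamma$.

### A. Bookkeeping Weights

Node $v$ *fires* when $\Pi_{\{v\}}$ is applied. Firings at mutual distance at least three commute and may share a step.

Give each node a weight $\mu_u$, initially $1$, and let $\eta=\epsilon/(1-\epsilon)$. When $v$ fires, it sends weight $\eta\mu_u$ to each neighbor $u$:
$$\mu_u\leftarrow(1+\eta)\mu_u\ \ (u\in\mathcal N^v),\qquad \mu_v\leftarrow\mu_v-\eta\sigma_v,\qquad \sigma_v=\sum_{u\in\mathcal N^v}\mu_u .$$
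The weights are used only for the offline design. They are neither stored nor transmitted by the nodes. Since $(1+\eta)(1-\epsilon)=1$,
$$\mu(l+1)^T\Pi_{S_l}=\mu(l)^T.\tag{3}$$
Hence $\sum_u\mu_u=N$, and the $\mu$-weighted mean of $\alpha$ always equals the initial average $\bar\alpha$.

A firing merges weight $\eta\mu_u$ of value $\alpha_v$ with weight $\mu_u$ of value $\alpha_u$. It therefore decreases $V=\sum_u\mu_u(\alpha_u-\bar\alpha)^2$ by exactly
$$\epsilon\sum_{u\in\mathcal N^v}\mu_u(\alpha_u-\alpha_v)^2,\tag{4}$$
evaluated before the firing.

The design keeps the weights positive while steering them to a profile that decays exponentially away from a root. Such a profile has no bottleneck, so $V$ then decays at a rate independent of the size of the graph.

### B. Cells and Local Transfers

Choose a maximal set of nodes at mutual distance at least three, and call them *stations*. Assign each station $z$ and all its neighbors to the *cell* of $z$. Every remaining node is adjacent to a neighbor of some station, and is added to one such station's cell.

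Cells are connected, have radius at most two, and contain at most $1+\Delta^2$ nodes. No node is adjacent to the station of another cell.

Join two stations if an edge joins their cells. The resulting graph $\mathcal H$ is connected and has degrees at most $d=\Delta(1+\Delta^2)$. The $\mathcal H$-distance between the cells of two nodes is at most the $\mathcal G$-distance between those nodes.

**Lemma III.1** (Initial Collapse) For small $\gamma$, there is a sequence of $O(1/\epsilon)$ steps that keeps all weights positive, after which stations have weight $\asymp1$ and all other nodes have weight $\asymp\gamma$.

*Proof.* Split the non-stations into $O(1)$ classes. Each class consists of nodes at mutual distance at least three and at the same distance from their stations. Treat the classes at distance two first. In its turn, node $v$ fires until $\mu_v\le\gamma$.

At that time $\mu_v\ge1$. Also $\sigma_v\ge1$, because a neighbor closer to the station has not fired. Each class at most doubles the largest weight, so all weights are $O(1)$. Each firing removes weight $\asymp\epsilon$ from $v$. Thus the turn lasts $O(1/\epsilon)$ steps and ends with $\mu_v\in[\gamma/2,\gamma]$.

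A turn multiplies neighboring weights by at most $1+\mu_v/\sigma_v=O(1)$. Later classes therefore leave $\mu_v\asymp\gamma$. Stations never fire, so their weights remain at least $1$. ∎

The next lemma moves a concentrated weight to chosen neighbors. Relative to a scale $a>0$, a node is *heavy* if its weight is $\asymp a$, and *light* if its weight is $\asymp\gamma a$.

**Lemma III.2** (Pour) Let $v$ be heavy with weight $M$, and let all weights within distance two of $v$ be $O(a)$. Assume one of the following.

- (i) All neighbors are light. A set $U$ of one or two neighbors is given, with fractions $p_u\asymp1$ summing to $1$.
- (ii) One neighbor $u$ is heavy and the others are light. Here $U=\{u\}$ and $p_u=1$.

If $\gamma$ is small in terms of the constants in these hypotheses, there is a sequence of firings of $v$ and its neighbors, called a *pour at $v$*, with the following properties.

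- (a) It has $O_\gamma(1/\epsilon)$ firings, at least $c/\epsilon$ of them by $v$. Every weight that decreases stays above $\gamma^3M/2$.
- (b) The net weight sent from $v$ to $u\in U$ is $p_uM+O(\gamma a)$. Every other edge carries $O(\gamma a)$.
- (c) Node $v$, and in case (i) each neighbor outside $U$, is *reset*: its final weight lies in $[\gamma M/2,2\gamma M]$. In case (ii), neighbors outside $U$ are multiplied by a factor in $[1,1+M/\mu_u]$. Nodes at distance two are multiplied by a factor in $[1,2]$. More distant nodes are unaffected.

*Proof.* *Step 1*, which is omitted in case (ii). Put $p_w=\gamma$ for neighbors $w\notin U$. Each neighbor $w$ in turn fires until $\mu_w\le p_w\gamma^2M$.

The total weight within distance two of $v$ is conserved, and $\mu_v\ge M$ throughout this step. So each firing of $w$ removes between $\eta M$ and $O(\eta a)$. Thus $w$ fires $O(\gamma/\eta)$ times, which multiplies its neighbors by $1+O(\gamma)$. In particular, the neighbors of $v$ still awaiting their turn remain light.

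The overshoot at each threshold is $O(\gamma^4a)$. Step 1 therefore ends with
$$\mu_w=p_w\gamma^2M(1+O(\gamma))\quad(w\in\mathcal N^v),\qquad \mu_v=M(1+O(\gamma)),$$
and each edge has carried $O(\gamma a)$.

*Step 2.* Node $v$ fires until $\mu_v\le\gamma M$. The overshoot is again $O(\gamma^4a)$. All neighbors are multiplied by the same factor, so they share $M(1+O(\gamma))$ in proportion to their weights. In case (i), neighbor $w$ ends with $p_wM(1+O(\gamma))$. In case (ii), $u$ receives a fraction $1-O(\gamma)$, and the common factor is at most $1+M/\mu_u$. This gives (b) and (c).

In both cases the common factor lies between $1+c$ and $O(\gamma^{-2})$. Each firing contributes a factor $1+\eta$, which gives the counts in (a). The lower bound on the weights follows from the thresholds and overshoots. ∎

### C. Target Weights

Fix a root station $o$ and a breadth-first tree of $\mathcal H$. Let $\ell(z)$ be the level of station $z$, and let $h\le D$ be the height. Let $a_0(z)\asymp1$ be the total weight of cell $z$ after the collapse.

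A *flow* $\psi$ is an antisymmetric function on adjacent pairs of stations. It *carries* $a$ to $a'$ if $a'(z)=a(z)-\sum_{z'}\psi(z,z')$ for all $z$.

**Lemma III.3** (Target Trajectory) There are a constant $\xi\in(0,1/(4d)]$ and an integer $\kappa\ge1$, depending only on $\Delta$, and flows $F_k$ carrying $a_0$ to positive vectors $a_k$, with $F_0=0$, such that the following hold. Here $z,z'$ are adjacent, and $f_k=\max\{h-k/\kappa,0\}$ is the *front*.

- P1. $\xi\le a_k(z)/a_k(z')\le1/\xi$.
- P2. $|F_{k+1}(z,z')-F_k(z,z')|\le a_k(z)/(10d)$.
- P3. For $q\ge0$, $|F_k(z,z')|=O(N2^{-q})$ if $\ell(z)\le f_k-q$. Moreover, $\sum_{\ell(z)\ge f_k+q}a_k(z)=O(N2^{-q})$.
- P4. For $k\ge\kappa h$, $a_k(z)=a_k(o)\xi^{\ell(z)}$ and $a_k(o)\asymp N$.

*Proof.* For each station $s$, define the probability vector
$$g_s(z)=\xi^{\operatorname{dist}_{\mathcal H}(s,z)}/Z_s .$$
At most $d^j$ stations lie at distance $j$ from $s$, so $1\le Z_s\le1+2d\xi$. It follows that $\sum_s|g_s(z)-\mathbf 1_{s=z}|\le4d\xi$ for each $z$. Since $a_0\asymp1$, a Neumann series in the maximum norm shows that, for small $\xi$,
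$$a_0=\sum_s\nu_sg_s,\qquad \nu_s>0,\qquad \sum_s\nu_s=N .$$

A unit mass at $s$ is carried to $g_s$ along a shortest-path tree. The flow entering $z$ is the mass of its subtree, which is at most $g_s(z)\sum_j(d\xi)^j\le2g_s(z)$. For $s'$ adjacent to $s$, reverse this flow, send the unit mass to $s'$, and spread it to $g_{s'}$. Since $g_{s'}\asymp g_s$, this carries $g_s$ to $g_{s'}$ by a flow of size $O(g_s(z))$ on every edge at $z$.

For $0\le j\le h$, let $s_j$ be the ancestor of $s$ at level $\min\{\ell(s),h-j\}$, and put $\hat a_j=\sum_s\nu_sg_{s_j}$. Then $\hat a_0=a_0$, $\hat a_h=Ng_o$ and $\hat a_{j+1}\asymp\hat a_j$. Between $\hat a_j$ and $\hat a_{j+1}$, only centers at level $h-j$ move. Summing their flows gives a flow $\psi_j$ with
$$|\psi_j(z,z')|=O(\hat a_j(z)),\qquad |\psi_j(z,z')|=O\big(N\xi^{|\ell(z)-h+j|}\big).\tag{5}$$

Obtain $F_k$ by adding each $\psi_j$ in $\kappa$ equal parts, and keep it constant for $k\ge\kappa h$. Every $a_k$ is a positive combination of the $g_s$, which gives P1. The first bound in (5) gives P2 for large $\kappa$.

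The flow $F_k$ involves only indices with $h-j\ge f_k$, so summing the second bound in (5) gives the first part of P3. All centers in $a_k$ have level at most $f_k+1$, which gives the second part. P4 follows from $\hat a_h=Ng_o$. ∎

### D. The Basic Schedule

Fix $K\ge\log_2(N/\gamma)$. After the collapse, the heavy weight at each station is called its *token*. Time is divided into cycles $k=0,1,\dots$. Station $z$ is *awake* in cycle $k$ if $\ell(z)\ge f_k-K$. Let $F(z,z')$ be the net weight actually sent from cell $z$ to cell $z'$ since the collapse.

Each cycle consists of operations of two kinds.

**Tour**, once for each awake station. Its token is poured along a closed walk of length $O(1)$ that stays in its cell and visits all nodes of the cell.

**Exchange**, once for each edge $zz'$ of $\mathcal H$ with both ends awake. Let $z=v_0,\dots,v_j=z'$ be a shortest path within the two cells. This path has no chords, and $3\le j\le5$. Let $M,M'$ be the current token weights, and let $\phi=F_{k+1}(z,z')-F(z,z')$.

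1. Pour the token of $z$ along the path until it merges with that of $z'$. Only the last pour is of type (ii).
2. Pour the merged token to $v_{j-1}$.
3. Split it between $v_{j-2}$ and $z'$ in the ratio $(M-\phi):(M'+\phi)$.
4. Pour the first part back along the path to $z$.

An operation involves only nodes within distance two of its cells. Color the operations with $O(1)$ colors so that these node sets are disjoint within each color. Run the colors in succession, and the operations of one color in parallel. A cycle then takes $O_\gamma(1/\epsilon)$ steps, and its operations can be analyzed one at a time.

## IV. Stability Analysis

The first step is to show that the errors of the pours do not accumulate.

**Lemma IV.1** (Boundedness of the Weights) If $\gamma$ is small in terms of $\Delta$, every pour of the basic schedule satisfies the hypotheses of Lemma III.2. At every step of cycle $k$, each node $u$ in cell $z$ satisfies
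$$c\gamma^3a_k(z)\le\mu_u\le O(a_k(z)).$$
The constants do not depend on $K$.

*Proof.* Two statements are proved together by induction over the pours.

- I1. Between pours, every node of cell $z$ without a token has weight $\asymp\gamma a_k(z)$.
- I2. Between operations, $F(z,z')=F_{k'}(z,z')+O(\gamma a_k(z))$. Here $k'=k+1$ if the exchange on $zz'$ has been made in the current cycle, and $k'=k$ otherwise.

Both hold after the collapse. By P1, all scales $a_k$ met in one operation are comparable, and they are denoted by $a$.

*Tokens.* The weight of cell $z$ is $a_0(z)-\sum_{z'}F(z,z')$. By I1, I2 and P2, its token starts an operation with weight within $(0.1+O(\gamma))a_k(z)$ of $a_k(z)$. For small $\gamma$, this weight lies in $[a_k(z)/2,2a_k(z)]$. Likewise,
$$|\phi|\le\tfrac14\min\{a_k(z),a_k(z')\}.$$
An operation has $O(1)$ pours, each with error $O(\gamma a)$. Hence all token weights are $\asymp a$ and all split fractions are $\asymp1$. For small $\gamma$, these constants are independent of those in I1 and I2.

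Tours stay in their cells, exchange paths have no chords, and no node is adjacent to the station of another cell. So the center of a pour is adjacent to a second token only at the merge. Lemma III.2 therefore applies.

*Number of disturbances.* An awake cell has all its nodes reset in every cycle. An edge with awake ends has an exchange in every cycle.

Suppose a pour is centered within distance two of a sleeping cell $z$. Its center lies in an awake cell at $\mathcal H$-distance at most two from $z$, so $z$ wakes within $2\kappa$ cycles and then stays awake. Consequently, only $O(1)$ pours affect a node before its first reset or between two resets. The same holds for $F(z,z')$ before its first exchange or between two exchanges.

By P2, $a_{k+1}(z)/a_k(z)\in[0.9,1.1]$. While $z$ sleeps, P3 and the choice of $K$ give $F_k,F_{k+1}=O(\gamma)$ on its edges, and hence $a_k(z)\asymp1$. Thus the local scale changes by only a bounded factor over each interval just described.

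*Statement I1.* A node without a token had weight $\asymp\gamma a$ at its last reset, or after the collapse. It has since been multiplied by $O(1)$ factors from Lemma III.2(c). The ranges of the reset values and of these factors depend only on the token weights. This proves I1 with constants that do not depend on those assumed in the induction.

*Statement I2.* Up to $O(\gamma a)$, an exchange moves $M$ from cell $z$ to cell $z'$ and returns $M-\phi$. It therefore ends with $F(z,z')=F_{k+1}(z,z')+O(\gamma a)$. The constant here depends on I1, but not on the previous error in $F(z,z')$.

Each of the $O(1)$ other operations that disturb this edge before its next exchange adds $O(\gamma a)$. Before the first exchange, both $F$ and $F_k$ are $O(\gamma)$, while $a\asymp1$. This proves I2.

The constants are thus fixed in the order tokens, I1, I2, and $\gamma$ is chosen last. The bounds during a pour follow from Lemma III.2(a) and conservation of weight. ∎

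From now on $\gamma=\gamma(\Delta)$ is fixed and absorbed into the constants. Put $\epsilon_0(\Delta)=\min\{\gamma^4,1/(4\Delta)\}$. The second step is to show that $V$ contracts once the front has reached the root.

**Lemma IV.2** (Exponential Decay of the Disagreement) Let $\epsilon\le\epsilon_0(\Delta)$. Let $\Pi$ be the product for any initial segment of the basic schedule containing at least $\kappa h+q$ complete cycles. Then
$$|\Pi_{ij}-1/N|=O\big(\xi^{-\operatorname{dist}_{\mathcal G}(i,o)/2}e^{-cq}\big).$$

*Proof.* Consider a cycle $k\ge\kappa h$, and write $a_u=a_k(z)$ for $u$ in cell $z$. All stations are awake, so every node fires at least $c/\epsilon$ times. Let $E_u$ be the sum of $\epsilon a_u(\alpha_u-\alpha_v)^2$ over all firings of neighbors $v$ in this cycle. By (4) and Lemma IV.1, $V$ decreases by $\asymp E$, where $E=\sum_uE_u$.

The value $\alpha_u$ changes $O(1/\epsilon)$ times, each time by $\epsilon(\alpha_v-\alpha_u)$. By the Cauchy–Schwarz inequality, its total variation is $O(\sqrt{E_u/a_u})$. For an edge $uv$, some firing of $v$ has $a_u(\alpha_u-\alpha_v)^2=O(E_u)$. Hence the values at the start of the cycle satisfy
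$$a_u(\alpha_u-\alpha_v)^2=O(E_u+E_v).$$

Let $z(u)$ be the station of $u$, and let $z^+$ be the parent of $z$. Join $u$ to $z(u)$, and $z$ to $z^+$, by paths of length at most five. Each edge is used $O(1)$ times, so
$$\sum_ua_u(\alpha_u-\alpha_{z(u)})^2+\sum_{z\ne o}a_z(\alpha_z-\alpha_{z^+})^2=O(E).\tag{6}$$

If $z_j$ is the $j$th ancestor of $z$, then
$$(\alpha_z-\alpha_o)^2\le\sum_{j<\ell(z)}2^{j+1}(\alpha_{z_j}-\alpha_{z_{j+1}})^2 .$$
A station $s$ is the $j$th ancestor of at most $d^j$ stations $z$, each with $a_z=\xi^ja_s$ by P4. Since $d\xi\le1/4$,
$$\sum_za_z(\alpha_z-\alpha_o)^2\le4\sum_{s\ne o}a_s(\alpha_s-\alpha_{s^+})^2.\tag{7}$$

The weighted mean minimizes the weighted sum of squares. So (6) and (7) give $V\le\sum_u\mu_u(\alpha_u-\alpha_o)^2=O(E)$. Each such cycle therefore multiplies $V$ by at most $1-c$.

Finally, start from the $j$th unit vector. Then $V\le1$ initially, $V$ never increases, and $\alpha_i=\Pi_{ij}$ at the end. The claim follows from
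$$\mu_i\ge cN\xi^{\operatorname{dist}_{\mathcal G}(i,o)},\tag{8}$$
which holds by Lemma IV.1 and P4. ∎

Accurate mixing is converted into an error bound, uniform in time, by the covariance intersection argument used in [3].

**Theorem IV.3** (Bound on the Estimation Error) Suppose all rows are mixed by the same $\beta$-accurate matrix $\Pi$, with $\beta<1$. Then, for every model, node and time, the filter is well defined and its error satisfies
$$\mathbb E[\mathbf e^i_{t|t}(\mathbf e^i_{t|t})^T]\le\frac{1+\beta}{1-\beta}P_{t|t}.$$
In particular, the schedule is $\delta$-optimal if $\delta\le1$ and $\beta\le\delta/3$.

*Proof.* The update gives
$$\Omega^i_{t|t}=\sum_j\Pi_{ij}\Omega^j_{t|t-1}+\sum_jN\Pi_{ij}J_t^j,$$
$$\Omega^i_{t|t}\mathbf e^i_{t|t}=\sum_j\Pi_{ij}\Omega^j_{t|t-1}\mathbf e^j_{t|t-1}-\sum_jN\Pi_{ij}(C_t^j)^T(R_t^j)^{-1}\mathbf v_t^j .$$
The induction hypotheses, for all nodes, are
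$$\Omega^i\ge(1-\beta)\Omega,\qquad \mathbb E[\mathbf e^i(\mathbf e^i)^T]\le(1+\beta)(\Omega^i)^{-1}.$$
They hold initially. The prediction preserves them because $Q_t>0$. The update preserves the first because $N\Pi_{ij}\ge1-\beta$.

For the second, apply Jensen's inequality to the first sum in the error equation and independence to the noise terms. The second-moment matrix of $\Omega^i_{t|t}\mathbf e^i_{t|t}$ is then at most
$$(1+\beta)\sum_j\Pi_{ij}\Omega^j_{t|t-1}+\sum_j(N\Pi_{ij})^2J_t^j\le(1+\beta)\Omega^i_{t|t}.$$
The two induction hypotheses together give the claim. ∎

## V. Convergence to the Centralized Filter

Divide the rows into $\bar\theta$ groups of at most $m$ rows each. Exact convergence without common selection follows at once.

**Theorem V.1** (Exact Convergence) Let Assumption II.1 hold with $\epsilon\le\epsilon_0(\Delta)$. There are a constant $c_1(\Delta)$ and one infinite schedule with the following property. For every $\delta\in(0,1]$, its first $L$ steps are $\delta$-optimal whenever $L$ is a multiple of $\bar\theta$ and
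$$L\ge c_1\bar\theta\,(D+\log(1/\delta))/\epsilon .$$

*Proof.* Execute each step of the basic schedule once for each group. All rows then have the same mixing matrix. Bounded degree implies $\log N=O(D)$. By Lemma IV.2, this matrix is $(\delta/3)$-accurate after $O(D+\log(1/\delta))$ cycles. Apply Theorem IV.3. ∎

To remove the factor $\bar\theta$ from the diameter term, the firings of each node are confined to short intervals so that the groups can be pipelined. For $\beta\in(0,1/2]$, put
$$\Lambda=\log(N/\beta),\qquad \rho=\lceil\log_2(2^{15}N^2/\beta)\rceil=O(\Lambda).$$
Let $\mathcal B$ be the ball of radius $\rho$ around $o$ in $\mathcal G$. A sequence of steps is *narrow* if each node fires only within one interval of $O(\Lambda/\epsilon)$ steps.

**Lemma V.2** (Gathering) Let $\epsilon\le\epsilon_0(\Delta)$. The collapse can be followed by a narrow sequence of $O((D+\Lambda)/\epsilon)$ steps such that the total product $\Pi'$ satisfies
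$$|\Pi'_{ij}-1/N|\le\beta/(2N)\qquad\text{for all }i\in\mathcal B\text{ and all }j.$$

*Proof.* Stop the basic schedule after $\kappa h+q$ cycles, and write its product as $\Pi=\Pi_{L-1}\cdots\Pi_0$. By Lemma IV.2, some $q=O(\Lambda)$, independent of $K$, gives $|\Pi_{ij}-1/N|\le\beta/(4N)$ for $i\in\mathcal B$.

In each cycle $k$, delete all firings in cells with $\ell(z)>f_k+K$, and leave the other firings unchanged. Denote the new factors by $\Pi'_l$. Then
$$\Pi-\Pi'=\sum_l\Pi_{L-1}\cdots\Pi_{l+1}(\Pi_l-\Pi'_l)\Pi'_{l-1}\cdots\Pi'_0 .$$
Let $\mu$ denote the weights of the original schedule. By (3) and positivity, row $i$ of $\Pi_{L-1}\cdots\Pi_{l+1}$ is entrywise at most $\mu(l+1)^T/\mu_i(L)$.

Row $u$ of $\Pi_l-\Pi'_l$ has $1$-norm at most $2\epsilon$. It vanishes unless the cell of $u$ has level at least $f_k+K-1$. By P3 and Lemma IV.1, these cells have total weight $O(N2^{-K})$. Stochastic factors do not increase the $1$-norm of a row vector. With (8), this gives
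$$\sum_j|\Pi_{ij}-\Pi'_{ij}|=O\big((D+\Lambda)2^{-K}\xi^{-\rho}\big)\qquad(i\in\mathcal B).$$
Since $D<N$, an admissible $K=O(\Lambda)$ makes this at most $\beta/(4N)$.

A firing node lies in an awake cell or next to one. A retained firing in cell $z$ therefore has $|\ell(z)-f_k|\le K+1$. This confines it to an interval of $O(\kappa K+q)=O(\Lambda)$ cycles. ∎

**Lemma V.3** (Distribution) There is a narrow sequence of $O(D/\epsilon)$ steps whose product $\Pi''$ satisfies $\sum_{u\notin\mathcal B}\Pi''_{iu}\le\beta/(4N)$ for every $i$.

*Proof.* The steps are listed in the order in which the random walk reads them, and the filter executes them in reverse. Call $\operatorname{dist}_{\mathcal G}(u,o)$ the *depth* of $u$.

There are rounds $j=0,\dots,D-1$. Each has six phases of $\lceil8/\epsilon\rceil$ steps, labeled $2,1,0,2,1,0$. A node fires throughout a phase if its depth lies in $[D-j,D-j+\rho+6]$ and is congruent to the label modulo three. Each node fires in at most $\rho+7$ consecutive rounds, so the sequence is narrow.

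The depth of the walk changes by at most one in a phase. Indeed, after its first jump it can move only to nodes of the same depth. Let $Y_j$ be its depth after $j$ rounds, minus $D-j$. Then $Y_0\le0$ and $Y_{j+1}\le Y_j+7$.

Suppose $6\le Y_j\le\rho$, so that all depths reachable during round $j$ lie in the firing range. Call a phase *favorable* if its label is congruent to the current depth minus one. In such a phase, the depth decreases with probability at least $1-e^{-8}$, and the next phase is then favorable too.

An unfavorable phase either increases the depth, making the next phase favorable, or leaves it unchanged. The latter happens at most twice in succession. If no favorable phase fails, the depth thus falls by at least four in the round, and $Y_{j+1}\le Y_j-3$. Therefore, conditionally on the past,
$$\mathbb E\,2^{Y_{j+1}}\le\big(\tfrac18+6e^{-8}2^7\big)2^{Y_j}\le\tfrac12\,2^{Y_j}.$$
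If $Y_j<6$, then $2^{Y_{j+1}}\le2^{12}$.

Let $G_j=\mathbb E\big[2^{Y_j}\mathbf 1\{Y_0,\dots,Y_{j-1}\le\rho\}\big]$. The two cases give $G_{j+1}\le G_j/2+2^{12}$, so $G_j\le2^{13}$. By Markov's inequality, some $Y_j$ exceeds $\rho$ with probability at most $D2^{13-\rho}\le\beta/(4N)$. The claim follows because $Y_D$ is the final depth. ∎

**Theorem V.4** (Upper Bound) Let Assumption II.1 hold with $\epsilon\le\epsilon_0(\Delta)$. For every $\delta\in(0,1]$, there is a $\delta$-optimal schedule with
$$L=O\Big(\frac1\epsilon\Big(D+\frac nm\log\frac N\delta\Big)\Big),$$
in which each node sends each row $O(\epsilon^{-1}\log(N/\delta))$ times.

*Proof.* Take $\beta=\delta/3$. By Lemmas V.2 and V.3, each entry of $\Pi''\Pi'$ is within $\beta/(2N)+\beta/(4N)$ of $1/N$. This product is therefore $\beta$-accurate.

It consists of three narrow parts: collapse, gathering and distribution. Let $\tau=O(\Lambda/\epsilon)$ bound the lengths of all their firing intervals. Within each part, run group $\zeta=0,\dots,\bar\theta-1$ with a delay of $\zeta\tau$ steps. No node then sends two groups in the same step, and each part grows by at most $\bar\theta\tau$ steps.

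All rows are mixed by $\Pi''\Pi'$, so Theorem IV.3 applies. The bound on $L$ follows from $\bar\theta\le2n/m$, and each node sends each row at most $3\tau$ times. ∎

## VI. Lower Bounds and Examples

### A. Lower Bounds

Only the first sampling time is used below. The bounds therefore also cover schedules that vary with $t$.

**Lemma VI.1** (Necessity of Accurate Mixing) If a schedule is $\delta$-optimal with $0<\delta\le1/25$, then every $\Pi^{(r)}$ is $\beta$-accurate, where $\beta=\frac52\sqrt\delta\le\min\{1/2,\delta^{1/5}\}$.

*Proof.* Take a zero-mean prior with diagonal covariance, equal to $s$ in coordinate $r$ and to $1/s$ elsewhere. Let two nodes $j\ne k$ measure coordinate $r$ with unit noise variance, and let all other measurement matrices vanish. Then $\operatorname{tr}P_{1|1}\to1/2$ as $s\to\infty$.

Put $p=\Pi^{(r)}_{ij}$ and $p'=\Pi^{(r)}_{ik}$. Node $i$ estimates coordinate $r$ by
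$$\frac{py^j+p'y^k}{1/(Ns)+p+p'} .$$
If $p+p'=0$, the mean-square error is $s$, which is impossible for large $s$. Otherwise it tends to
$$\frac{p^2+p'^2}{(p+p')^2}=\frac12\Big(1+\frac{(p-p')^2}{(p+p')^2}\Big).$$
Hence $|p-p'|\le\sqrt\delta\,(p+p')$. Any two entries of row $i$ thus have ratio at most $(1+\sqrt\delta)/(1-\sqrt\delta)\le1+\beta$. Their mean is $1/N$, and the claim follows. ∎

**Theorem VI.2** (Lower Bounds) Let Assumption II.1 hold, and let the schedule be $\delta$-optimal with $0<\delta\le1/25$. Then each row is sent at least $N\log(N/\delta)/(90\epsilon\Delta)$ times in total, and
$$L\ge\frac1{\epsilon\Delta}\max\Big\{\frac D8,\ \frac{n}{90m}\log\frac N\delta\Big\}.\tag{9}$$
If the schedule is common, then also
$$L\ge\frac{n\log(1/\delta)}{10\,m\,\epsilon\lambda_2}.\tag{10}$$

*Proof.* Fix a row, with sending sets $S_l$ and mixing matrix $\Pi$. Take $\beta$ from Lemma VI.1.

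*Distance.* One of two nodes at distance $D$ has at least $N/2$ nodes at distance at least $D/2$. The walk started there ends among those nodes with probability at least $1/4$, since $\Pi_{ij}\ge1/(2N)$. Its expected number of jumps is at most $\epsilon\Delta L$. Hence $\epsilon\Delta L\ge D/8$.

*Traffic.* Let $X=\sum_l|S_l|$ and $d_l(i)=|\mathcal N^i\cap S_l|$, so that $\sum_{l,i}d_l(i)\le\Delta X$. The inequality $1-x\ge e^{-2x}$ for $x\in[0,1/2]$ gives
$$\Big(\frac3{2N}\Big)^N\ge\prod_i\Pi_{ii}\ge\prod_{l,i}(1-\epsilon d_l(i))\ge e^{-2\epsilon\Delta X}.\tag{11}$$

The matrices $\Pi$ and $\Pi-\mathbf 1\mathbf 1^T/N$ induce the same map on $\mathbb R^N/\operatorname{span}(\mathbf 1)$. The second has maximum absolute row sum at most $\beta$. So all eigenvalues of $\Pi$, except one equal to $1$, have modulus at most $\beta$.

Ostrowski's inequality [17] states that $|\det G|\ge\prod_i\big(|G_{ii}|-\sum_{j\ne i}|G_{ij}|\big)$ for a strictly row diagonally dominant matrix $G$. Applying it to each $\Pi_{S_l}$ gives
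$$\beta^{N-1}\ge|\det\Pi|\ge\prod_{l,i}(1-2\epsilon d_l(i))\ge e^{-4\epsilon\Delta X}.\tag{12}$$

Since $\beta\le1/2$, we have $\log(N/\beta)\le\log(2N/3)+2\log(1/\beta)$. Together with $N-1\ge N/2$, (11) and (12) yield
$$18\epsilon\Delta X\ge N\log(N/\beta)\ge\tfrac15N\log(N/\delta).$$
This is the traffic bound. The $n$ rows share at most $NmL$ transmissions, which completes (9).

*Common schedules.* Some row is sent in $k\le mL/n$ steps, and its mixing matrix is $(I-\epsilon\mathcal L)^k$. Since $\epsilon\lambda_2\le2\epsilon\Delta\le1/2$, the eigenvalue bound above gives
$$e^{-2\epsilon\lambda_2k}\le(1-\epsilon\lambda_2)^k\le\beta\le\delta^{1/5}.$$
This proves (10). ∎

For $\epsilon\le\epsilon_0(\Delta)$ and $\delta\le1/25$, Theorems V.4 and VI.2 match on every connected graph with degrees at most $\Delta$. One schedule attains the optimal order in both steps and total traffic.

### B. Examples

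A path has $\lambda_2\le\pi^2/N^2$, and a square grid has $\lambda_2\le\pi^2/N$. A complete binary tree has $\lambda_2\le2/(N-1)$, as is seen by assigning $0$ to the root and $\pm1$ to its two subtrees. Table I lists the resulting numbers of steps.

**Table I.** Steps needed for $\delta$-optimality, for fixed $\epsilon\le\epsilon_0(\Delta)$ and fixed $\delta\le1/25$.

| Network | Any common schedule | Best schedule |
|---|---|---|
| Path | $\Omega(\frac nmN^2)$ | $\Theta(N+\frac nm\log N)$ |
| Square grid | $\Omega(\frac nmN)$ | $\Theta(\sqrt N+\frac nm\log N)$ |
| Complete binary tree | $\Omega(\frac nmN)$ | $\Theta(\frac nm\log N)$ |

The ordinary ICF is a common schedule with $m=n$. For fixed $n$ and large $N$, it is slower on all three families than the best schedule with $m=1$. Raising its gain does not close this gap. The proof of (10) uses only nonnegative mixing weights and $\epsilon\lambda_2\le1/2$, so on these families it covers every $\epsilon\le1/\Delta$ once $N$ is large.

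## VII. Conclusion

The best possible entry selection for the ICF has been determined up to constants, for linear Gaussian models on bounded-degree networks with a sufficiently small constant gain. Common selection multiplies the bandwidth factor $n/m$ by $1/\lambda_2$. Node-dependent selection replaces this product by the diameter plus $n/m$ times a logarithm, and no schedule fixed in advance does better.

The construction is offline and requires the graph, a shared step counter and reliable links. Its constants are large and its admissible gain is small, so the result is a scaling law rather than a practical tuning rule. Whether the upper bound extends to all $\epsilon\le1/(4\Delta)$ is left open.
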